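# Oakes' example for discrete randomized forecasting on individual sequences: the exact rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vovk and Shafer proved that randomized forecasts can pass any given betting test. V'yugin showed that this fails if the values between which Forecaster randomizes stay $\Delta$ apart: Skeptic's capital can then grow exponentially. In his example the outcomes may react to Forecaster's earlier random choices.

We determine how much of this lower bound survives on a sequence of outcomes fixed in advance. For $0<\Delta\le 1/4$, the optimal growth of Skeptic's capital is of exact order $(\log n)^{\gamma}$, where $\gamma=-\log_2(1-\Delta)$. For nonincreasing gaps $\Delta_n$, every test can be passed if and only if $\sum \Delta_n/(n\log n)<\infty$.

We also construct forecasts with level of discreteness $1/4$ whose calibration error tends to zero almost surely on every individual sequence.

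## 1. Introduction

By a theorem of Vovk and Shafer [13], a randomizing forecaster can keep the capital of any given betting strategy bounded, whatever the outcomes are. V'yugin [15] proved that this requires randomization between arbitrarily close values. If the possible values of each forecast are at least $\Delta$ apart, a version of Oakes' example [10] makes the capital grow exponentially and forces a calibration error of at least $\Delta/4$.

Oakes' original example is an *individual sequence*, which can be written down before forecasting begins. The example in [15] is a strategy that responds to the current distribution of the forecast. If this distribution depends only on past outcomes, the strategy produces an individual sequence. If it also depends on past forecasts, the outcomes become functions of Forecaster's private random choices. Outcomes such as the weather do not behave in this way. We therefore ask whether discreteness is still an obstacle on individual sequences, and how large an obstacle it is.

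We answer with upper and lower bounds that agree up to a constant factor. For a constant gap $\Delta\le1/4$, a single test defeats every forecaster, almost surely, on some individual sequence. However, the capital that can be forced is only of order
$$
(\log n)^{\log_2\frac1{1-\Delta}}.
$$
The same theorems cover all nonincreasing gaps $\Delta_n\le 1/4$. For example, gaps of order $(\log\log n)^{-1-\varepsilon}$ suffice to pass any test, and gaps of order $(\log\log n)^{-1}$ do not.

The rate has a simple explanation. One departure from a deterministic rule, placed at random among $n$ rounds, creates $\log_2 n$ secret bits and costs a factor $1/(1-\Delta)$. About $\log_2 n$ secret bits protect Forecaster for $n$ rounds. Thus each departure doubles the number of his secret bits and squares his horizon. The lower bound shows that no other use of randomization is cheaper.

Section 2 reviews earlier work and defines discrete strategies. Section 3 describes the game, proves the two bounds, and derives their corollaries.

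## 2. Background

Dawid's notion of calibration [3] compares forecasts $p_t\in[0,1]$ with outcomes $\omega_t\in\{0,1\}$. We measure the calibration error by
$$
\sup_I\Big|\frac1n\sum_{t=1}^n I(p_t)(\omega_t-p_t)\Big|, \tag{1}
$$
where $I$ ranges over the indicators of subintervals of $[0,1]$. Oakes [10] observed that every deterministic rule is miscalibrated on some sequence. Foster and Vohra [4] achieved calibration by randomizing, and Kakade and Foster [6] showed that random rounding of a deterministic forecast is enough. Vovk and Shafer [13] passed from calibration to arbitrary tests in the framework of [11]. Vovk [12] showed that, for binary outcomes, two arbitrarily close values per round suffice.

On the negative side, V'yugin [14] constructed individual sequences that resist randomized rounding. In [16] he constructed sequences that miscalibrate computable forecasting systems which do not use their past realized forecasts. For unrestricted forecasts, recent work carries lower bounds on calibration rates over from adaptive outcomes to outcomes fixed in advance [5, 17]. Under a discreteness constraint, as we shall see, the two settings differ greatly.

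A *forecasting strategy* assigns to each history $\omega_1,p_1,\dots,\omega_{n-1},p_{n-1}$ a probability distribution $P_n$ with finite support $D_n\subset[0,1]$. Throughout the paper we fix numbers
$$
1/4\ge\Delta_1\ge\Delta_2\ge\dots>0 .
$$
A strategy is *$(\Delta_n)$-discrete* if, after every history, distinct points of $D_n$ are at least $\Delta_n$ apart. Its level of discreteness in the sense of [15] is then at least $\lim\Delta_n$.

Both $P_n$ and $D_n$ may depend on past forecasts. The game in [15] permits this, although the background section of that paper describes $D_n$ as a function of the outcomes. Our upper bound uses this dependence, and our lower bound holds in spite of it.

Several ingredients of the proofs are known. The minimax step comes from [13], and the device of resetting a capital resembles Shen's construction described in [12]. Reducing randomness by sampling and a union bound is due to Newman [8], Althöfer [1], and Lipton and Young [7]. Carrying information in the timing of events is familiar from information theory [2], and the exploitation of players with little randomness was studied by Neyman and Okada [9]. One part of our test is the threshold bet of [15], with the threshold moved close to $0$.

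We write $\log$ for the binary logarithm and $\ln$ for the natural logarithm.

## 3. Game-theoretic forecasting of individual sequences

We use Binary Forecasting Game II of [13], with Reality committed in advance and the forecasts drawn at random. The *protocol* is as follows.

> Reality secretly fixes $\omega=\omega_1\omega_2\dots\in\{0,1\}^\infty$. Put $\mathcal K_0=1$.
> FOR $n=1,2,\dots$
> &emsp;Skeptic chooses stakes $S_n:[0,1]\to\mathbb R$.
> &emsp;Forecaster chooses a distribution $P_n$.
> &emsp;The forecast $p_n$ is drawn from $P_n$, and $\omega_n$ is revealed.
> &emsp;$\mathcal K_n=\mathcal K_{n-1}+S_n(p_n)(\omega_n-p_n)$.
> ENDFOR

*Restriction on Skeptic:* his stakes must give $\mathcal K_n\ge0$ for all $p_n\in[0,1]$ and $\omega_n\in\{0,1\}$.

A *test* is a strategy for Skeptic that obeys this restriction. It may use all earlier distributions, forecasts and outcomes. Given a forecasting strategy, $\Pr_\omega$ denotes the law of the forecasts on the sequence $\omega$.

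In [15] Skeptic keeps a second nonnegative account for bets against the random number generator. Under $\Pr_\omega$ such a separate account is a nonnegative supermartingale and is almost surely bounded, so we omit it.

The rate in both theorems is
$$
\Pi(n)=\prod_{k\ge0:\ N_k\le n}\frac1{1-\Delta_{N_k}},\qquad\text{where } N_k=2^{2^k}.
$$
The sums of $1/(n\log n)$ over $N_k\le n<N_{k+1}$ lie between two positive constants. Since $\Delta_n$ is monotone,
$$
\sup_n\Pi(n)<\infty\iff\sum_{n\ge2}\frac{\Delta_n}{n\log n}<\infty . \tag{2}
$$

We begin with Forecaster's side.

**Theorem 1.** *For every test there is a $(\Delta_n)$-discrete strategy, with at most two points in each $D_n$, such that for every sequence $\omega$*
$$
\sup_n \mathcal K_n/\Pi(n)<\infty\qquad \Pr\nolimits_\omega\text{-almost surely.}
$$

*Proof.* Halving all stakes replaces $\mathcal K_n$ by $(1+\mathcal K_n)/2$, so we may assume that the capital is always positive. Then $\mathcal K_n=\mathcal K_{n-1}e_n(p_n,\omega_n)$, where
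$$
e_n(p,a)=1+S_n(p)(a-p)/\mathcal K_{n-1}\ge0 .
$$
Write $E_qg=qg(1)+(1-q)g(0)$. We have $E_pe_n(p,\cdot)=1$ for all $p$.

*Step 1: one round.* Let $\Gamma_n=\{i/(n^2+1):0\le i\le n^2+1\}$. For $x\in\Gamma_n$, put $x^*=x+\Delta_n$ if $x\le1/2$, and $x^*=x-\Delta_n$ otherwise. Given $w\in[0,1]$, define
$$
u(x,a)=(1-w)\sqrt{e_n(x,a)}+w\sqrt{(1-\Delta_n)\,e_n(x^*,a)} .
$$
We claim that some distribution $\pi$ on $\Gamma_n$ satisfies
$$
\sum_x\pi(x)u(x,a)\le1+n^{-2}\qquad\text{for }a=0,1. \tag{3}
$$

Since $\Delta_n\le1/4$, we have $x^*\in[\Delta_n,1-\Delta_n]$. The Cauchy–Schwarz inequality gives
$$
\Big(E_x\sqrt{e_n(x^*,\cdot)}\Big)^2\le\frac{x^2}{x^*}+\frac{(1-x)^2}{1-x^*}
=1+\frac{\Delta_n^2}{x^*(1-x^*)}\le\frac1{1-\Delta_n}.
$$
Also $E_x\sqrt{e_n(x,\cdot)}\le1$. Hence $E_xu(x,\cdot)\le1$.

For $q\in[0,1]$, take $x=\lceil qn^2\rceil/(n^2+1)$. Then $q\le(1+n^{-2})x$ and $1-q\le(1+n^{-2})(1-x)$, so $E_qu(x,\cdot)\le1+n^{-2}$. The minimax theorem now gives (3). We fix one such $\pi$ for each triple $(n,e_n,w)$.

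*Step 2: the form of the strategy.* In the first seven rounds the forecast is $1/2$. Put $T_k=4N_{k+1}-1$, so that $T_{-1}=7$. Divide the remaining rounds into *epochs* $J_k=(T_{k-1},T_k]$, $k\ge0$. Each epoch contains one *switching time* $\tau_k$. These times are independent, and $\tau_k$ is uniform on $J_k$.

A *situation* consists of a round $n\ge8$, the outcomes before $n$, and the switching times before $n$. A *table* assigns a point $x\in\Gamma_n$ to each situation. Forecaster outputs $x^*$ if $n$ is a switching time, and $x$ otherwise.

Equivalently, for $n\in J_k$ the distribution $P_n$ gives probability $1-w$ to $x$ and probability $w$ to $x^*$. Here $w=1/(T_k-n+1)$ if no switch has yet occurred in $J_k$, and $w=0$ otherwise. Since $x\ne x^*$, past switching times can be recovered inductively from past outcomes and forecasts. Every table therefore defines a $(\Delta_n)$-discrete strategy. (On histories that cannot occur, let it output $1/2$.)

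Call $s=(\tau_0,\dots,\tau_{k-1})$ the *seed* of $J_k$. All seeds are equally likely. Since $|J_j|\ge2N_{j+1}$, their number is
$$
M_k\ge2^kN_1\cdots N_k=2^{k-2}N_{k+1}>2^{k-4}T_k . \tag{4}
$$

*Step 3: a potential.* For $n\ge8$, let
$$
\rho_n=\frac{\sqrt{e_n(p_n,\omega_n)}}{1+n^{-2}}\times
\begin{cases}\sqrt{1-\Delta_n}&\text{if $n$ is a switching time,}\\ 1&\text{otherwise.}\end{cases}
$$
Put $Y_7=1$. If $Y_{n-1}\rho_n<2$, put $Y_n=Y_{n-1}\rho_n$. Otherwise put $Y_n=1$ and call round $n$ a *reset*. Let $R_n$ be the number of epochs in which a reset has occurred by round $n$. Then $0\le Y_n<2$ and
$$
Y_n+R_n\le Y_{n-1}\rho_n+R_{n-1}. \tag{5}
$$

*Step 4: the choice of the table.* Let $\varepsilon_k=8\cdot2^{-k/2}$. We construct the table epoch by epoch so that, for all $\omega$ and $k$,
$$
\mathbb E_\omega(Y_{T_k}+R_{T_k})\le \mathbb E_\omega(Y_{T_{k-1}}+R_{T_{k-1}})+\varepsilon_k . \tag{6}
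$$

Suppose that the entries before $J_k$ are fixed. Choose the entries in $J_k$ at random, in increasing order of $n$. A situation and the entries at its predecessors determine the whole previous play, and hence $e_n$ and $w$. Draw its entry from the corresponding distribution $\pi$, using a fresh independent random number.

Fix $\omega$. For each seed $s$, let $X_s$ be the average over $\tau_k\in J_k$ of
$$
Y_{T_k}+R_{T_k}-R_{T_{k-1}}.
$$
This is a function of the random table with values in $[0,3]$. Different seeds use disjoint sets of the fresh random numbers, so the variables $X_s$ are independent.

Now fix $s$ as well, and regard both the table and $\tau_k$ as random. Given the previous play, the current entry has law $\pi$, and a switch occurs independently of it with probability $w$. By (3), the conditional mean of $\rho_n$ is at most $1$. By (5), the mean of $X_s$ is at most the value of $Y_{T_{k-1}}$ determined by $s$ and $\omega$.

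Thus (6) can fail for $\omega$ only if the average of the $X_s$ exceeds its mean by more than $\varepsilon_k$. By Hoeffding's inequality and (4), this has probability at most
$$
\exp(-2M_k\varepsilon_k^2/9)\le\exp(-8T_k/9)<2^{-T_k}.
$$
Only the first $T_k$ outcomes matter. So some choice of the entries in $J_k$ satisfies (6) for all $\omega$, and we fix such a choice.

*Step 5: the capital.* By (6), $\mathbb E_\omega R_{T_k}\le1+\sum_j\varepsilon_j<\infty$ for all $k$. Almost surely, therefore, there are finitely many resets. Let $m$ be the last one, or $m=7$ if there is none. Then $\rho_{m+1}\cdots\rho_n<2$ for all $n>m$, which gives
$$
\mathcal K_n\le4\,\mathcal K_m\prod_{j\ge1}(1+j^{-2})^2\prod_{k:\ \tau_k\le n}\frac1{1-\Delta_{\tau_k}} .
$$
The last product is at most $\Pi(n)$, because $\tau_k\ge N_k$. $\triangle$

We now give the version of Oakes' example for individual sequences. It shows that $\Pi(n)$ cannot be replaced by a function of smaller order, even along a subsequence.

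**Theorem 2.** *There is a test, depending only on $(\Delta_n)$ and using only past outcomes and realized forecasts, with the following property. For every $(\Delta_n)$-discrete strategy there is a sequence $\omega$ such that*
$$
\inf_n\mathcal K_n/\Pi(n)>0\qquad\Pr\nolimits_\omega\text{-almost surely.}
$$

*Proof.* If $\Pi$ is bounded, Skeptic need not bet. Assume that it is unbounded.

Reality will guess Forecaster's random choices, trying simple guesses first, and will play against each guess for one block of rounds. Forecaster can escape only by repeatedly drawing a point other than the smallest point of $D_n$. Skeptic will profit both from correct guesses and from escapes.

The letter $C$ denotes positive constants that may change from line to line.

*Step 1: blocks.* Put
$$
\ell(t)=\log^2(2t),\qquad \eta_t=\Delta_t/\ell(t).
$$
The sequence $\eta_t$ is nonincreasing, and $\sum\eta_t=\infty$ by (2). Let $n_0=0$. Define blocks $B_b=(n_{b-1},n_b]$, $b\ge1$, by taking the least $n_b$ for which
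$$
\sum_{t\in B_b}\eta_t\ge49\ln(b+1). \tag{7}
$$
For $t\le n_b$ we have $t\eta_t\le\sum_{j\le n_b}\eta_j\le b(49\ln(b+1)+1)$. Consequently,
$$
\frac t{\ell(t)}\le\frac{Cb\log(2b)}{\Delta_t}
\quad\text{and}\quad
t\le C\Big(\frac b{\Delta_t}\Big)^2\qquad(t\le n_b). \tag{8}
$$

*Step 2: the test.* We define *marked* rounds recursively, writing $\beta(t)$ for their number up to round $t$. Round $t$ is marked if $p_t\ge\Delta_t$ and $\beta(t-1)<2\log(2t)$. It follows that
$$
2^{\beta(t)}\le8t^2\ \text{ always},\qquad
2^{\beta(t)}\ge4t^2\ \text{ if $p_t\ge\Delta_t$ and $t$ is unmarked}. \tag{9}
$$

Skeptic divides his capital among accounts $b=1,2,\dots$, giving $1/(b(b+1))$ to account $b$. This account does not bet before $B_b$. In a round $t\in B_b$ it is multiplied by
$$
g_t(p_t,\omega_t)=
\begin{cases}1+\frac12(\omega_t-p_t)&\text{if }p_t\le\eta_t/3,\\[2pt]
1-\frac12(\omega_t-p_t)&\text{otherwise.}\end{cases}
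$$
Let $G_b=\prod_{t\in B_b}g_t(p_t,\omega_t)>0$. After $B_b$ the account bets only in marked rounds, where it is multiplied by
$$
1-\frac{\omega_t-p_t}{1-\Delta_t}. \tag{10}
$$
Since $p_t\ge\Delta_t$, this factor is nonnegative. If $\omega_t=0$, it is at least $1/(1-\Delta_t)$.

Only finitely many accounts bet in each round, and their stakes are functions of $p_t$ and the past. So their sum is a test.

*Step 3: the guesses.* Fix a $(\Delta_n)$-discrete strategy. The *rank* of $p_t$ is its position $r$ in $D_t$, listed in increasing order. Round $t$ is a *deviation* if $r\ge2$. By discreteness, a deviation satisfies
$$
p_t\ge\Delta_t,\qquad r\le2/\Delta_t. \tag{11}
$$

A *record* is a finite set $h$ of pairs of integers $(t,r)$, with $t\ge1$, $r\ge2$ and distinct values of $t$. Its *size* is
$$
\|h\|=\prod_{(t,r)\in h}t\,\ell(t)\,r^2 ,
$$
and the empty record has size $1$. Let $H_n$ be the record of the actual deviations up to round $n$, with their ranks.

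Since $\sum_{t,r}1/(t\ell(t)r^2)$ converges, the number $C_0=\sum_h1/\|h\|\ge1$ is finite. At most $C_0z$ records have size at most $z$. List all records as $h_1,h_2,\dots$ in order of nondecreasing size. Then
$$
i\le C_0\|h_i\|,\qquad \|h_i\|\le4i\,\ell(i)\le Ci^2. \tag{12}
$$
The second bound follows by considering the $i$ records $\{(t,2)\}$ with $t\le i$.

Write each $b$ uniquely as $b=2^m+i-1$ with $1\le i\le2^m$, and call $h_i$ the *target* of block $b$. Note that $i\le b$. Block $b$ is a *hit* if $H_{n_b}$ equals its target.

*Step 4: the outcomes.* We define a probability measure $\nu$ on sequences. Let $t\in B_b$, and let $h$ be the target of this block. Simulate the forecasting strategy from round $1$ on $\omega_1,\dots,\omega_{t-1}$. In round $j$, take the point of rank $r$ if $(j,r)\in h$ and that point exists, and take the smallest point otherwise. Let $\hat p_t$ be the simulated forecast in round $t$. Put
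$$
\nu(\omega_t=1\mid\omega_1\dots\omega_{t-1})=
\begin{cases}\eta_t&\text{if }\hat p_t\le\eta_t/3,\\0&\text{otherwise.}\end{cases}
$$
This definition does not involve the actual forecasts.

Draw $\omega$ from $\nu$, and then draw the forecasts from $\Pr_\omega$. We shall show that $\inf_n\mathcal K_n/\Pi(n)>0$ almost surely under this joint law. By Fubini's theorem, $\nu$-almost every $\omega$ then has the required property. We first establish two almost sure facts.

(a) *All but finitely many hits $b$ satisfy $G_b\ge(b+1)^5$.*

If $\hat p_t\le\eta_t/3$, then $g_t(\hat p_t,\omega_t)\ge(1-\eta_t/6)(1+\omega_t/2)$. Given the past outcomes, the mean of its reciprocal is at most
$$
\frac{1-\eta_t/3}{1-\eta_t/6}\le1-\eta_t/6\le e^{-\eta_t/7}.
$$
If $\hat p_t>\eta_t/3$, then $\omega_t=0$ and $g_t(\hat p_t,0)\ge1+\eta_t/6\ge e^{\eta_t/7}$.

By (7), the product $\hat G_b=\prod_{t\in B_b}g_t(\hat p_t,\omega_t)$ satisfies $\mathbb E(1/\hat G_b)\le(b+1)^{-7}$. Markov's inequality gives
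$$
\Pr\{\hat G_b<(b+1)^5\}\le(b+1)^{-2}.
$$
In a hit, the simulation reproduces the actual forecasts up to round $n_b$, so $G_b=\hat G_b$. The Borel–Cantelli lemma proves (a).

(b) *All but finitely many marked rounds have outcome $0$.*

If $t$ is the $j$th marked round and $j\ge2$, then $j-1<2\log(2t)$, so $\eta_t\le(j-1)^{-2}$. Whether $t$ is this round is determined by the past and $p_t$. Given these, $\omega_t=1$ has probability at most $\eta_t$. So the $j$th marked round exists and has outcome $1$ with probability at most $(j-1)^{-2}$. The Borel–Cantelli lemma proves (b).

*Step 5: the number of marked rounds.* The rest of the proof is deterministic. Fix a play satisfying (a) and (b), and choose $b_0\ge1$ so that neither has an exception after round $n_{b_0}$. From now on, constants may depend on this play, but not on the rounds or blocks under consideration.

Let $n\ge n_{b_0}$. Let $b$ be the last hit with $b>b_0$ and $n_b\le n$, or $b=b_0$ if there is none. In both cases, by (a) and (12),
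$$
G_b\ge(b+1)^5/C,\qquad\|H_{n_b}\|\le Cb^2. \tag{13}
$$
Let $\mu(t)$ be the number of marked rounds in $(n_b,t]$, with $\mu(t)=0$ for $t\le n_b$. Let $\kappa(t)$ be the number of $k\ge0$ with $N_k\le t$, so that $2^{\kappa(t)}\le2\log(2t)$. We claim that
$$
\mu(t)\ge\kappa(t)-5\log(b/\Delta_t)-C\qquad(1\le t\le n). \tag{14}
$$

For $t\le n_b$, (8) shows that the right side is nonpositive when $C$ is large enough. So fix $t\in(n_b,n]$, put $\delta=\Delta_t$, and define
$$
y_s=\log\big(b\,\|H_s\|/\delta^3\big),\qquad n_b\le s\le t .
$$
This sequence is at least $6$, is nondecreasing, and changes only at deviations.

We first show that Forecaster cannot wait long between deviations. Let $s\in(n_b,t]$, $h=H_{s-1}$ and $y=y_{s-1}$. Let $s_0$ be the last deviation in $(n_b,s)$, or $s_0=n_b$ if there is none. In the first case $s_0\le\|h\|$. Thus in both cases the block containing $s_0$ has index at most $\max(b,\|h\|)$.

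Choose $m$ with $C_0b\|h\|<2^m\le2C_0b\|h\|$. By (12), some block $b'\in[2^m,2^{m+1})$ has target $h$. We have $b'>b$ and $n_{b'}>s_0$. If $n_{b'}<s$, then $H_{n_{b'}}=h$ and $b'$ is a hit, contrary to the choice of $b$. Hence $s\le n_{b'}$.

Since $b'\le4C_0\delta^32^y$ and $\Delta_s\ge\delta$, (8) gives $s/\ell(s)\le C\delta^22^yy$. It follows that
$$
\log(2s)\le Cy,\qquad s\,\ell(s)\le C\delta^22^yy^5. \tag{15}
$$

Next we show that a deviation essentially at most doubles $y$. If $s$ is a deviation of rank $r$, then (11) and (15) give
$$
y_s=y+\log(s\,\ell(s)\,r^2)\le2y+5\log y+C\le\big(\sqrt{2y}+C_1\big)^2
$$
for a constant $C_1>0$. Hence $\sqrt{y_s}+3C_1\le\sqrt2\,(\sqrt{y_{s-1}}+3C_1)$. Iterating, we obtain for $n_b\le s\le t$
$$
y_t\le C\,2^j\,y_s\quad\text{if $(s,t]$ contains $j$ deviations.} \tag{16}
$$

It remains to account for unmarked deviations. Suppose that $s$ is the last one in $(n_b,t]$. The record $H_s$ has at most $s$ pairs, and each contributes at most $\log(4s\ell(s)/\delta^2)$ to $\log\|H_s\|$. By (9) and (11),
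$$
y_s\le y_{n_b}+Cs^2\log(1/\delta)\le C\,2^{\beta(s)}y_{n_b}.
$$
If there is no unmarked deviation in $(n_b,t]$, put $s=n_b$; the bound $y_s\le C2^{\beta(s)}y_{n_b}$ is then trivial.

In both cases $(s,t]$ contains at most $\beta(t)-\beta(s)$ deviations. Applying (15) at round $t$, and then (16), we get
$$
2^{\kappa(t)}\le Cy_t\le C\,2^{\beta(t)}y_{n_b}=C\,2^{\mu(t)}\,2^{\beta(n_b)}\,y_{n_b}.
$$
By (8) and (9), $2^{\beta(n_b)}\le C(b/\delta)^4$. By (13), $y_{n_b}\le Cb/\delta$. This proves (14).

*Step 6: the capital.* Put $\lambda_t=-\ln(1-\Delta_t)$. This sequence is nonincreasing, $\lambda_t\le2\Delta_t$, and $\lambda_1\le\ln(4/3)$. For $0<v<\lambda_1$, let $t(v)$ be the largest $t\le n$ with $\lambda_t>v$. Then $\Delta_{t(v)}>v/2$, and (14) yields
$$
\begin{aligned}
\sum_{\substack{n_b<t\le n\\ t\text{ marked}}}\lambda_t
&=\int_0^{\lambda_1}\mu(t(v))\,dv\\
&\ge\int_0^{\lambda_1}\Big(\kappa(t(v))-5\log\frac{2b}v-C\Big)dv\\
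&\ge\ln\Pi(n)-3\ln b-C .
\end{aligned}
$$
Here we used $\int_0^{\lambda_1}\kappa(t(v))\,dv=\ln\Pi(n)$, the integrability of $\log(1/v)$ at $0$, and $5\log(4/3)<3$.

All marked rounds in this sum have outcome $0$. By (10) and (13), account $b$ alone gives
$$
\mathcal K_n\ge\frac{G_b}{b(b+1)}\cdot\frac{\Pi(n)}{Cb^3}\ge\frac{\Pi(n)}{C}.
$$
For the finitely many $n<n_{b_0}$ we have $\mathcal K_n>0$, since some accounts have not yet started to bet. $\triangle$

Together with (2), the two theorems show how fast the accuracy of the forecasts has to increase.

**Corollary 1.** *The following conditions are equivalent.*

1. *For every test, some $(\Delta_n)$-discrete strategy keeps Skeptic's capital almost surely bounded on every individual sequence.*
2. $\displaystyle\sum_{n\ge2}\frac{\Delta_n}{n\log n}<\infty$.

For a constant gap $\Delta$ and $n\ge2$, we have $\Pi(n)=(1-\Delta)^{-\lfloor\log\log n\rfloor-1}$. This gives the rate announced in the introduction.

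**Corollary 2.** *Let $\Delta_n=\Delta\in(0,1/4]$ for all $n$, and let $\gamma=-\log(1-\Delta)$. Against every test, some discrete strategy achieves $\mathcal K_n=O((\log n)^\gamma)$ almost surely on every sequence. There is a test against which every discrete strategy has $\mathcal K_n=\Omega((\log n)^\gamma)$ almost surely on some sequence. The implied constants may depend on the play.*

Finally, no positive lower bound on the calibration error, such as the bound $\Delta/4$ of [15], holds on individual sequences for this class of strategies.

**Corollary 3.** *There is a strategy whose supports consist of one point, or of two points $1/4$ apart, such that on every sequence the calibration error (1) is almost surely $O(\sqrt{(\log n)/n})$.*

*Proof.* Let $\Delta_n=1/4$. Whatever the test, the first $n$ forecasts constructed in Theorem 1 belong to the set
$$
V_n=\{1/2\}\cup\bigcup_{t\le n}\{x,x^*:x\in\Gamma_t\},
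$$
which has $O(n^3)$ points. List $\bigcup_nV_n$ as $v_1,v_2,\dots$ so that each $V_n$ is an initial segment. Let $I_{ij}$ be the indicator of $\{p:v_i\le p\le v_j\}$.

For all $i,j,k\ge1$ and each sign, open an account with initial capital proportional to $(ijk)^{-2}$. In round $t$ multiply it by $1\pm2^{-k}I_{ij}(p_t)(\omega_t-p_t)$. The sum of these accounts is a test. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$
2^{-k}\Big|\sum_{t\le n}I_{ij}(p_t)(\omega_t-p_t)\Big|\le4^{-k}n+\ln\mathcal K_n+2\ln(ijk)+C .
$$
Apply Theorem 1 to this test. Almost surely $\ln\mathcal K_n\le O(\log\log n)$.

An interval that meets $V_n$ contains the same points of $V_n$ as some $[v_i,v_j]$ with $i,j=O(n^3)$. For large $n$, choose $2^{-k}$ within a factor $2$ of $\sqrt{(\log n)/n}$. The sum on the left is then $O(\sqrt{n\log n})$, uniformly over all intervals. $\triangle$
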